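# Randomized matrix-free quadrature: a short proof of the bounds for stochastic Lanczos quadrature and the kernel polynomial method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Wasserstein error bound of Chen, Trogdon, and Ubaru for stochastic Lanczos quadrature and the kernel polynomial method. The sampling error is an average of trace estimation errors, so Jensen's inequality reduces it to a single quadratic form, which one integration by parts controls. The quadrature error is bounded by an explicit coupling. The argument needs no duality, no stability estimate for moments, and no union bound. It improves the constants and removes all dependence of the number of random vectors on the polynomial degree. The same averaging step proves their uniform bound for analytic functions.

## 1. Introduction

Let $\mathbf A$ be an $n\times n$ Hermitian matrix with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\mathbf u_i$. We are concerned with estimating its cumulative empirical spectral measure (CESM)

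$$\Phi(x)=\frac1n\sum_{i=1}^n \mathbb 1(\lambda_i\le x),$$

and with it the spectral sums $\operatorname{tr}(f(\mathbf A))=n\int f\,\mathrm d\Phi$.

Stochastic Lanczos quadrature (SLQ) and the kernel polynomial method (KPM) each make two approximations. First, they draw independent vectors $\mathbf v_1,\dots,\mathbf v_m$ uniformly from the unit sphere of $\mathbb R^n$ and replace $\Phi$ by the mean of the weighted CESMs

$$\Psi_\ell(x)=\sum_{i=1}^n|\mathbf v_\ell^*\mathbf u_i|^2\,\mathbb 1(\lambda_i\le x).$$

Second, they replace each $\Psi_\ell$ by a distribution $[\Psi_\ell]_s^\circ$ built from its first $s$ moments, which are accessible through products with $\mathbf A$. SLQ uses the Gaussian rule ($\circ=\mathrm g$), and KPM uses a Jackson-damped Chebyshev expansion ($\circ=\mathrm d$). Both are defined in Section 2.3. The output is

$$\langle[\Psi_\ell]_s^\circ\rangle=\frac1m\sum_{\ell=1}^m[\Psi_\ell]_s^\circ .$$

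Our aim is to prove the guarantees of [CTU25] for this output as directly as possible.

### 1.1. Notation

Angle brackets denote the mean over $\ell=1,\dots,m$. The integers $m$ and $s$ are positive, $\varepsilon>0$, and $\delta\in(0,1)$. We fix an interval $[a,b]$, with $a<b$, containing the spectrum of $\mathbf A$. The Chebyshev polynomials are given by $T_k(\cos\theta)=\cos k\theta$. The Wasserstein distance between two probability distribution functions is

$$d_{\mathrm W}(\Upsilon_1,\Upsilon_2)=\int|\Upsilon_1(x)-\Upsilon_2(x)|\,\mathrm dx .$$

The sampling error on a function $f$ is written

$$\Delta(f)=\int f\,\mathrm d\big(\langle\Psi_\ell\rangle-\Phi\big)=\langle \mathbf v_\ell^*f(\mathbf A)\mathbf v_\ell\rangle-n^{-1}\operatorname{tr}(f(\mathbf A)).$$

## 2. Background

### 2.1. Past theoretical analysis

The main theorem of Chen, Trogdon, and Ubaru [CTU25, §3.1] takes $[a,b]=[\lambda_{\min},\lambda_{\max}]$. It states that both methods achieve $d_{\mathrm W}(\Phi,\langle[\Psi_\ell]_s^\circ\rangle)\le(b-a)\varepsilon$ with probability at least $1-\delta$, provided

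$$s\ge\frac{36}{\varepsilon},\qquad m\ge\frac{7(\ln s+1)^2}{c\,n\varepsilon^2}\ln\frac{2s}{\delta}. \tag{2.1}$$

Here $c>0$ is an absolute constant such that, for all $n,m,\varepsilon$ and all $n\times n$ matrices $\mathbf B$,

$$\mathbb P\Big[\big|\langle\mathbf v_\ell^*\mathbf B\mathbf v_\ell\rangle-n^{-1}\operatorname{tr}(\mathbf B)\big|>\varepsilon\Big]\le2\exp\big(-cnm\varepsilon^2/\|\mathbf B\|_2^2\big). \tag{2.2}$$

Their proof follows [BKM22] and has five ingredients:

1. Kantorovich–Rubinstein duality passes to Lipschitz test functions.
2. Jackson's theorem replaces these by polynomials.
3. A decay estimate bounds the Chebyshev coefficients of the polynomials.
4. Concentration of measure on the sphere controls each Chebyshev moment.
5. A union bound combines the moments.

Chebyshev moments also underlie the treatment in [Che24] and the extension to normal matrices in [MMSUW26]. The passage from moment errors to Wasserstein distance was sharpened in [MMRS25]. The recent survey [EKN26, Corollary 9.3] uses Chebyshev moments to bound the *expected* error of SLQ without logarithmic factors.

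The closest argument to ours is the earlier analysis of SLQ in [CTU21]. It bounds $\langle\Psi_\ell(x)\rangle-\Phi(x)$ at each $x$ using the sub-Gaussianity of beta distributions [MA17]. It then takes a union bound over the eigenvalues, which puts $\ln(2n/\delta)$ in the sample size. For that reason it does not give (2.1).

### 2.2. Our contributions

The simplification comes from using the definition of $d_{\mathrm W}$ as it stands. It is an integral of pointwise errors, and a bound on exponential moments passes through an average at no cost. So the sampling error needs no polynomials and no union bound. The only moments we then compare are exactly equal, and a coupling handles both quadrature rules.

The result, Theorem 3.4, shows that (2.1) can be weakened to

$$s\ge\frac{2\pi}{\varepsilon},\qquad m\ge\frac{4}{n\varepsilon^2}\ln\frac2\delta. \tag{2.3}$$

We prove all three lemmas in full, but each has predecessors.

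- For projections, Lemma 3.1 amounts to a slightly weaker form of the beta bound in [MA17]. Our proof is an instance of the known principle that a bounded Stein kernel gives sub-Gaussian tails; see [Sau19] and its references.
- Lemma 3.2 is a standard use of convexity. Matti, He, Kressner, and Lam [MHKL25] integrate trace estimation errors over a parameter in a similar way, using Minkowski's inequality, and apply this to smoothed spectral densities.
- Lemma 3.3 is the classical Fejér–Korovkin computation behind Jackson's theorem [Riv81, §1.1.2], [WWAF06, §II.C], read as a coupling. Sharper asymptotic constants for this kernel are in [SUW26].

### 2.3. Quadrature approximations for weighted spectral measures

Both rules commute with affine changes of variable, so we describe them for $[a,b]=[-1,1]$.

**Definition 2.1** (Gaussian quadrature; $\circ=\mathrm g$). Let $\Psi$ be the weighted CESM of $\mathbf A$ and a unit vector $\mathbf v$, and let $s=2k-1$. Let the columns of $\mathbf Q$ be an orthonormal basis of $\operatorname{span}\{\mathbf v,\dots,\mathbf A^{k-1}\mathbf v\}$. Then $[\Psi]_s^{\mathrm g}$ is the weighted CESM of $\mathbf T=\mathbf Q^*\mathbf A\mathbf Q$ and $\mathbf e=\mathbf Q^*\mathbf v$.

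This is the usual Lanczos description of the Gaussian rule. We have $\|\mathbf T\|_2\le1$ and $\|\mathbf e\|=1$. Also $\mathbf Q\mathbf T^j\mathbf e=\mathbf A^j\mathbf v$ for $j<k$, so $\mathbf e^*\mathbf T^{i+j+1}\mathbf e=\mathbf v^*\mathbf A^{i+j+1}\mathbf v$ for $0\le i,j<k$. Hence $[\Psi]_s^{\mathrm g}$ is *a probability distribution on $[-1,1]$ with the same moments as $\Psi$ through degree $s$*. We use nothing else about it.

**Definition 2.2** (Jackson-damped approximation; $\circ=\mathrm d$). Put $N=s+2$, $h=\pi/N$, and

$$\rho_k^J=\frac{(N-k)\cos kh+\sin kh\,\cot h}{N}.$$

For a probability distribution $\Upsilon$ on $[-1,1]$, the approximation $[\Upsilon]_s^{\mathrm d}$ has density

$$\frac1{\pi\sqrt{1-x^2}}\bigg(1+2\sum_{k=1}^s\rho_k^J\Big(\int T_k\,\mathrm d\Upsilon\Big)T_k(x)\bigg),\qquad -1<x<1. \tag{2.4}$$

Note that $\rho_0^J=1$ and $\rho_1^J=\cos h$. The coefficients are designed so that

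$$K(\theta):=1+2\sum_{k=1}^s\rho_k^J\cos k\theta=\frac2N\bigg|\sum_{j=1}^{N}\sin(jh)\,e^{\mathrm ij\theta}\bigg|^2\ge0. \tag{2.5}$$

To check this, note that $\sin Nh=0$, so the squared sum contains no frequency above $s$. For $0\le k\le s$, the coefficient of $e^{\pm\mathrm ik\theta}$ on the right is

$$\frac2N\sum_{j=1}^{N-k}\sin(jh)\sin((j+k)h)=\frac1N\sum_{j=1}^{N-k}\big(\cos kh-\cos((2j+k)h)\big)=\rho_k^J .$$

The last step holds because $2\sin h\sum_{j=1}^{N-k}\cos((2j+k)h)$ telescopes to $-2\sin kh\cos h$.

## 3. Main bounds

We start with a single quadratic form.

**Lemma 3.1.** *Let $\mathbf B$ be Hermitian with $\|\mathbf B\|_2\le1$, and let $\tau=n^{-1}\operatorname{tr}(\mathbf B)$. If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^n$, then for all real $t$,*

$$L(t):=\mathbb E\,e^{t(\mathbf v^*\mathbf B\mathbf v-\tau)}\le e^{t^2/n}.$$

*Proof.* Replacing $\mathbf B$ by $\pm(\mathbf B+\overline{\mathbf B})/2$, we may assume that $\mathbf B$ is real symmetric and $t\ge0$. For $\mathbf x\ne\mathbf 0$, set

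$$q=\frac{\mathbf x^*\mathbf B\mathbf x}{\|\mathbf x\|^2},\qquad w=\frac{\|\mathbf B\mathbf x\|^2}{\|\mathbf x\|^2}-q^2\le1,\qquad \mathbf F=e^{t(q-\tau)}\,\mathbf B\mathbf x .$$

Since $\nabla q=2(\mathbf B\mathbf x-q\mathbf x)/\|\mathbf x\|^2$, we have

$$\operatorname{div}\mathbf F=(n\tau+2tw)\,e^{t(q-\tau)}.$$

This is constant along rays, so it has the same mean on the unit ball as on the unit sphere.

Apply the divergence theorem on the ball. The origin contributes nothing, because $\mathbf F=O(\|\mathbf x\|)$. On the sphere the normal component of $\mathbf F$ is $qe^{t(q-\tau)}$, and the area of the sphere is $n$ times the volume of the ball. Hence $n\,\mathbb E[qe^{t(q-\tau)}]=\mathbb E[(n\tau+2tw)e^{t(q-\tau)}]$, that is,

$$nL'(t)=2t\,\mathbb E\big[we^{t(q-\tau)}\big]\le2tL(t). \tag{3.1}$$

Now integrate $(\ln L)'\le2t/n$, starting from $L(0)=1$. ∎

An average of sampling errors obeys the same tail bound as a single one, however the errors depend on each other.

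**Lemma 3.2.** *Let $f_y:[a,b]\to[-1,1]$ depend measurably on a parameter $y$, and let $\nu$ be a probability measure on the parameters. With probability at least $1-\delta$,*

$$Z:=\int|\Delta(f_y)|\,\mathrm d\nu(y)\le2\sqrt{\frac{\ln(2/\delta)}{nm}} .$$

*Proof.* By Lemma 3.1 and the independence of the $\mathbf v_\ell$, we have $\mathbb E\,e^{\pm t\Delta(f_y)}\le e^{t^2/(nm)}$ for each $y$. Jensen's inequality and $e^{|z|}\le e^z+e^{-z}$ give, for $t\ge0$,

$$\mathbb E\,e^{tZ}\le\int\mathbb E\,e^{t|\Delta(f_y)|}\,\mathrm d\nu(y)\le2e^{t^2/(nm)}.$$

For $\eta>0$, Markov's inequality with $t=nm\eta/2$ yields $\mathbb P[Z>\eta]\le2e^{-nm\eta^2/4}$. Choose $\eta$ to make this equal to $\delta$. ∎

### 3.1. Spectrum approximation

Jackson damping adds a small random angle to $\arccos x$. This one fact bounds the error of both quadrature rules.

**Lemma 3.3.** *Let $[a,b]=[-1,1]$, let $\Psi$ be a weighted CESM, and let $\circ\in\{\mathrm g,\mathrm d\}$. Then*

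$$d_{\mathrm W}(\Psi,[\Psi]_s^\circ)\le\frac{2\pi}{s+2}.$$

*Proof.* Let $\Upsilon$ be any probability distribution on $[-1,1]$, and let $X=\cos\Theta$ have distribution $\Upsilon$. By (2.5), $K/(2\pi)$ is a probability density on the circle. Draw an independent angle $\xi$ from it and put $Y=\cos(\Theta+\xi)$. The density of $\arccos Y$ at $\varphi\in[0,\pi]$ is

$$\frac{\mathbb E[K(\varphi-\Theta)+K(-\varphi-\Theta)]}{2\pi}=\frac1\pi\bigg(1+2\sum_{k=1}^s\rho_k^J\,\mathbb E[\cos k\Theta]\cos k\varphi\bigg).$$

This is (2.4) under the substitution $x=\cos\varphi$, so $Y$ has distribution $[\Upsilon]_s^{\mathrm d}$.

We have $|X-Y|^2\le|1-e^{\mathrm i\xi}|^2=2-2\cos\xi$ and $\mathbb E\cos\xi=\rho_1^J=\cos h$. Therefore

$$d_{\mathrm W}(\Upsilon,[\Upsilon]_s^{\mathrm d})\le\mathbb E\int\big|\mathbb 1(X\le x)-\mathbb 1(Y\le x)\big|\,\mathrm dx=\mathbb E|X-Y|\le\sqrt{2-2\cos h}\le h .$$

Since $h=\pi/(s+2)$, taking $\Upsilon=\Psi$ settles $\circ=\mathrm d$.

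For $\circ=\mathrm g$, the distributions $\Psi$ and $[\Psi]_s^{\mathrm g}$ share their moments through degree $s$, so they have the same damped approximation (2.4). Each is within $h$ of it, so they are within $2h$ of each other. ∎

The main theorem now follows from the triangle inequality.

**Theorem 3.4.** *Let $\circ\in\{\mathrm g,\mathrm d\}$. With probability at least $1-\delta$,*

$$d_{\mathrm W}\big(\Phi,\langle[\Psi_\ell]_s^\circ\rangle\big)\le(b-a)\left(\frac{\pi}{s+2}+\sqrt{\frac{\ln(2/\delta)}{nm}}\right).$$

*In particular, under (2.3) the error exceeds $(b-a)\varepsilon$ with probability at most $\delta$.*

*Proof.* Both sides scale linearly with the length of the interval, so take $[a,b]=[-1,1]$. Let $f_y(x)=2\cdot\mathbb 1(x\le y)-1$. Then $\Delta(f_y)=2(\langle\Psi_\ell(y)\rangle-\Phi(y))$, and Lemma 3.3 gives

$$d_{\mathrm W}\big(\Phi,\langle[\Psi_\ell]_s^\circ\rangle\big)\le d_{\mathrm W}(\Phi,\langle\Psi_\ell\rangle)+\big\langle d_{\mathrm W}(\Psi_\ell,[\Psi_\ell]_s^\circ)\big\rangle\le\int_{-1}^1|\Delta(f_y)|\,\frac{\mathrm dy}2+\frac{2\pi}{s+2}.$$

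Apply Lemma 3.2 with $\nu$ uniform on $[-1,1]$. ∎

**Remark 3.5** (Recovering the statement of [CTU25]). The constant $c$ in (2.1) is unspecified, so we check that every $c$ satisfying (2.2) is at most $1/4$.

Take $n$ even and $\mathbf B=\operatorname{diag}(\mathbf I_{n/2},-\mathbf I_{n/2})$, so that $\tau=0$ and $w=1-q^2$. Differentiating the equality in (3.1) at $t=0$ gives $n\,\mathbb Eq^2=2(1-\mathbb Eq^2)$. Thus $\mathbf v^*\mathbf B\mathbf v$ has variance $2/(n+2)$.

Put $\varepsilon=r/\sqrt m$ in (2.2) and let $m\to\infty$. By the central limit theorem, a centered Gaussian $G$ with this variance satisfies $\mathbb P[|G|>r]\le2e^{-cnr^2}$ for all $r>0$. Letting $r\to\infty$ forces $cn\le(n+2)/4$, and letting $n\to\infty$ gives $c\le1/4$.

Hence (2.1) implies (2.3), and Theorem 3.4 with $[a,b]=[\lambda_{\min},\lambda_{\max}]$ contains the theorem of [CTU25] for every admissible $c$. (If $\lambda_{\min}=\lambda_{\max}$, all the distributions reduce to the same point mass.)

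### 3.2. Uniform spectral sum approximation

The second theorem of [CTU25] follows from Lemma 3.2 with a geometric distribution in place of the uniform one.

**Definition 3.6.** For $\rho>1$ and $M>0$, let $\mathsf{Anl}(M,\rho,a,b)$ be the set of functions that are analytic, with modulus at most $M$, inside the ellipse with foci $a,b$ and semi-axes $\frac{b-a}4(\rho\pm\rho^{-1})$.

**Theorem 3.7.** *With probability at least $1-\delta$, every $f\in\mathsf{Anl}(M,\rho,a,b)$ satisfies*

$$\left|n^{-1}\operatorname{tr}(f(\mathbf A))-\int f\,\mathrm d\langle[\Psi_\ell]_s^{\mathrm g}\rangle\right|\le\frac{4M}{\rho-1}\left(\rho^{-s}+\sqrt{\frac{\ln(2/\delta)}{nm}}\right).$$

*Proof.* Again take $[a,b]=[-1,1]$. The function $f((u+u^{-1})/2)$ is analytic and bounded by $M$ on $\rho^{-1}<|u|<\rho$, and it is invariant under $u\mapsto u^{-1}$. Its Laurent coefficients therefore satisfy $\alpha_{-k}=\alpha_k$ and, by Cauchy's estimate, $|\alpha_k|\le M\rho^{-k}$ for $k\ge0$. Setting $u=e^{\mathrm i\theta}$ gives $f=\alpha_0+2\sum_{k\ge1}\alpha_kT_k$, uniformly on $[-1,1]$.

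The integral of $T_k$ against $\langle[\Psi_\ell]_s^{\mathrm g}\rangle-\Phi$ is zero for $k=0$, equals $\Delta(T_k)$ for $k\le s$, and always has modulus at most $2$. So the error is at most

$$2M\sum_{k=1}^s\rho^{-k}|\Delta(T_k)|+4M\sum_{k>s}\rho^{-k}\le\frac{2M}{\rho-1}\bigg(\sum_{k\ge1}(\rho-1)\rho^{-k}|\Delta(T_k)|+2\rho^{-s}\bigg).$$

The right side does not depend on $f$. The weights $(\rho-1)\rho^{-k}$ sum to one, so Lemma 3.2 bounds the last sum. ∎

The error is thus at most $\varepsilon$ for all these functions at once, with probability at least $1-\delta$, when

$$s\ge\frac1{\ln\rho}\ln\frac{8M}{(\rho-1)\varepsilon},\qquad m\ge\frac{64M^2}{(\rho-1)^2n\varepsilon^2}\ln\frac2\delta .$$

The theorem in [CTU25, §3.2] has the same condition on $s$. Its condition on $m$ has $16/c$ in place of $64$ and $\ln(2s/\delta)$ in place of $\ln(2/\delta)$. Since $c\le1/4$, that theorem follows as well.

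## 4. Outlook

In both theorems the degree $s$ and the sample size $m$ appear in separate terms, so they can be chosen independently. The distribution of the vectors enters only through Lemma 3.1, and any other distribution on unit vectors with such an estimate can be substituted. Like the bounds of [CTU25], ours see the spectrum only through an enclosing interval. They do not explain the faster convergence of SLQ on spectra with gaps or few distinct eigenvalues.

## References

- [BKM22] V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. *STOC*, 2022. arXiv:2104.03461.
- [Che24] T. Chen. The Lanczos algorithm for matrix functions: a handbook for scientists. arXiv:2410.11090, 2024.
- [CTU21] T. Chen, T. Trogdon, and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. *ICML*, 2021. arXiv:2105.06595.
- [CTU25] T. Chen, T. Trogdon, and S. Ubaru. Randomized matrix-free quadrature: unified and uniform bounds for stochastic Lanczos quadrature and the kernel polynomial method. *SIAM J. Sci. Comput.*, 2025. arXiv:2204.01941.
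- [EKN26] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
- [MA17] O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* 22, no. 54, 2017.
- [MHKL25] F. Matti, H. He, D. Kressner, and H. Y. Lam. Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation. arXiv:2502.18626, 2025.
- [MMRS25] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
- [MMSUW26] C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.
- [Riv81] T. J. Rivlin. *An Introduction to the Approximation of Functions*. Dover, 1981.
- [Sau19] A. Saumard. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. *Bernoulli* 25(4B):3978–4006, 2019.
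- [SUW26] R. Shah, J. Urschel, and N. West. What is Jackson's constant? arXiv:2607.23375, 2026.
- [WWAF06] A. Weiße, G. Wellein, A. Alvermann, and H. Fehske. The kernel polynomial method. *Rev. Mod. Phys.* 78:275–306, 2006.
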